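# Globally nonsingular borderings for generic polynomial and delay eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bordering methods for a nonlinear eigenvalue problem $T(\lambda)x=0$ of order $n$ break down where the bordered matrix is singular. We ask how wide a constant complex bordering must be to avoid this in the whole complex plane. For a generic matrix polynomial of degree $d$ the answer is $\min\{n,\lceil d/2\rceil\}$. In particular, a generic quadratic problem admits one pair of bordering vectors whose singularity function is exactly $\det T(\lambda)$. For a generic delay problem $-\lambda I+A+e^{-\lambda}B$ with $n\ge5$, the minimal width lies between $(n+3)/5$ and $(n+21)/5$, and it equals $n/5+1$ if $5$ divides $n$. These are existence results; the conditioning of the borderings is not estimated.

**Key words.** nonlinear eigenvalue problem, bordered matrix, implicit determinant method, Petrov–Galerkin projection, pole placement, nilpotent pencil

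**AMS subject classifications.** 65F15, 65H17, 15A22, 15A54, 93B55

## 1. Introduction

Let $T:\mathbb C\to\mathbb C^{n\times n}$ be entire. A *bordering of width $p$*, $1\le p\le n$, is a pair of constant matrices $U,V\in\mathbb C^{n\times p}$ of rank $p$. It replaces the eigenvalue problem $T(\lambda)x=0$ by the singularity system

$$
C(\lambda)\begin{bmatrix}X(\lambda)\\ M(\lambda)\end{bmatrix}=\begin{bmatrix}0\\ I_p\end{bmatrix},\qquad
C(\lambda)=\begin{bmatrix}T(\lambda)&V\\ U^H&0\end{bmatrix}. \tag{1.1}
$$

Jacobi's identity for the minors of an inverse gives

$$
\det M(\lambda)=\frac{\det T(\lambda)}{\gamma(\lambda)},\qquad \gamma(\lambda):=\det C(\lambda). \tag{1.2}
$$

For $p=1$, $M$ is the singularity function $\mu$ of Schwetlick and Schreiber [13]. Newton's method for $\mu=0$ underlies their primal-dual iteration and the implicit determinant method of Spence and Poulton [15]; see also [1].

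The analysis in [13] shows that suitable bordering vectors make $C(\lambda)$ nonsingular near a simple eigenvalue. Farther away, $\gamma$ may have zeros, which we call *breakdown points*. The question of this paper is whether they can be removed altogether. We call a bordering *global* if it has no breakdown point, and write $p_*(T)$ for the smallest width of a global bordering. Such a bordering reduces $T$ to an entire $p\times p$ function $M$ with the same eigenvalues and algebraic multiplicities. Width $n$ is always sufficient. Rank considerations only require the width to be at least the largest geometric multiplicity.

Throughout, *generic* means that the coefficient matrices lie outside some proper algebraic subset.

Section 2 identifies the breakdown points with the eigenvalues of a two-sided projection of $T$ of order $n-p$. Our question is therefore also one about the solvability of projected problems, an issue raised in [13, §4]. The subsequent results [8, 14] concern subspaces close to an eigenvector. Here the subspaces are arbitrary.

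In §3 we show that a generic matrix polynomial of degree $d$ has

$$p_*(T)=\min\{n,\lceil d/2\rceil\}.$$

For smaller widths we find the least number of breakdown points, and for $2p\ge d$ we show that they can be placed at will. The closest earlier work is in control theory. If $V$ is fixed, choosing $U$ is a problem of pole placement [2] or of zero assignment by squaring down [9], and the parameter count there asks for $p\ge d$. We borrow the method of central projections from [2, 10]. Choosing the primal and the dual bordering together halves the width, even for generic symmetric $T$.

Transcendental problems behave differently. In §4 we prove that $p_*(T)\ge(n+3)/5$ for generic $T=\sum_jf_jA_j$, provided that three of the entire functions $f_j$ satisfy no homogeneous polynomial equation. This rests on a theorem of Charbonnel and Moreau [3] about nilpotent pencils. Section 5 shows that the constant $1/5$ is sharp for three-term problems, including those with a single delay. Examples follow in §6.

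## 2. Motivation of the approach

Let $1\le p<n$ and $k=n-p$. Given a bordering, choose $W\in\mathbb C^{k\times n}$ and $Z\in\mathbb C^{n\times k}$ of rank $k$ with $WV=0$ and $U^HZ=0$. Every pair $(W,Z)$ of rank $k$ arises in this way.

**Lemma 1.** *There is a constant $c\neq0$ such that $\gamma(\lambda)=c\det(WT(\lambda)Z)$.*

*Proof.* Choose $W',Z'$ with $W'V=U^HZ'=I_p$. Then $\left[\begin{smallmatrix}W\\W'\end{smallmatrix}\right]$ and $[Z\ Z']$ are nonsingular. Multiplying the first block row and column of $C$ by them gives

$$
\begin{bmatrix}WTZ&*&0\\ *&*&I_p\\ 0&I_p&0\end{bmatrix},
$$

whose determinant is $(-1)^p\det(WTZ)$. ∎

Up to a constant factor, $\gamma$ depends only on $\operatorname{im}U$ and $\operatorname{im}V$. When counting borderings we identify those with the same two subspaces. A bordering is then a point $(\operatorname{im}W^T,\operatorname{im}Z)$ of the product of Grassmannians

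$$\mathcal G=G(k,n)\times G(k,n).$$

We use the basic dimension and degree theory of varieties, see [6]. The products of the $k\times k$ minors of $W$ and of $Z$ embed $\mathcal G$ as a smooth projective variety of dimension $2pk$ and degree

$$
N(p,k)=\binom{2pk}{pk}\left((pk)!\prod_{j=0}^{p-1}\frac{j!}{(k+j)!}\right)^2. \tag{2.1}
$$

By the Cauchy–Binet formula, $\det(WTZ)$ is linear in these coordinates. Any $h\le2pk$ linear forms have a nonempty common zero set in $\mathcal G$, of dimension at least $2pk-h$. If $h=2pk$ and this set is finite, it has $N(p,k)$ points counted with multiplicity.

For a tuple $A=(A_0,\dots,A_r)$ of coefficient matrices, write $WAZ=(WA_0Z,\dots,WA_rZ)$.

**Lemma 2.** *Let $\mathcal L$ be a linear space of tuples of $n\times n$ matrices. Let $\mathcal Z$ be a constructible set of tuples of $k\times k$ matrices, invariant under multiplication by nonsingular matrices from either side. Suppose that $\{A\in\mathcal L:WAZ\in\mathcal Z\}$ has codimension at least $c$ for every $(W,Z)$. Then, for generic $A\in\mathcal L$, the set of points of $\mathcal G$ with $WAZ\in\mathcal Z$ has dimension at most $2pk-c$. It is empty if $c>2pk$.*

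*Proof.* The pairs in $\mathcal L\times\mathcal G$ with $WAZ\in\mathcal Z$ form a constructible set of dimension at most $\dim\mathcal L-c+2pk$. Apply the theorem on fibre dimensions to its projection onto $\mathcal L$. ∎

## 3. Analysis of polynomial problems

Let $d\ge1$. In this section $\mathcal L$ is either the space of all $n\times n$ matrix polynomials of degree at most $d$, or its subspace defined by $T(\lambda)^T=T(\lambda)$. The zero polynomial has degree $-1$.

We first count the conditions imposed by a drop in the degree of $\gamma$. For unstructured polynomials, the case $e=-1$ also follows from [4].

**Lemma 3.** *For every $(W,Z)$ and $-1\le e\le dk$, the set*

$$\{T\in\mathcal L:\deg\det(WTZ)\le e\}$$

*has codimension at least $dk-e$ in $\mathcal L$.*

*Proof.* For $\varphi(t)=\sum_{l=0}^{dk}\varphi_lt^l$ define a $k\times k$ matrix polynomial $K_\varphi$ by

$$
t^j\varphi(t)=\sum_{i=0}^{k-1}t^i\,(K_\varphi)_{ij}(t^k),\qquad j=0,\dots,k-1 .
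$$

Explicitly, $(K_\varphi)_{ij}(\lambda)=\sum_l\varphi_{lk+i-j}\lambda^l$, where coefficients with index outside $0,\dots,dk$ are zero. So $K_\varphi$ is Toeplitz and has degree at most $d$.

If $\omega^k=1$, then $(1,\omega t,\dots,(\omega t)^{k-1})$ is a left eigenvector of $K_\varphi(t^k)$ with eigenvalue $\varphi(\omega t)$. For $t\ne0$ these $k$ vectors are independent. Hence

$$
\det K_\varphi(t^k)=\prod_{\omega^k=1}\varphi(\omega t),\qquad \deg\det K_\varphi=\deg\varphi. \tag{3.1}
$$

Reversing the order of the rows turns $K_\varphi$ into a Hankel, and thus symmetric, matrix $H_\varphi$.

Change bases so that the first columns of $Z$ and $W^T$ coincide and span $\operatorname{im}Z\cap\operatorname{im}W^T$. The columns of $Z$ and the remaining columns of $W^T$ are then independent. So there is $R\in\mathbb C^{k\times n}$ with $RZ=RW^T=I_k$. The polynomial $T_\varphi=R^TH_\varphi R$ lies in $\mathcal L$ and satisfies $WT_\varphi Z=H_\varphi$.

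The $T_\varphi$ with $\varphi$ divisible by $t^{e+1}$ form a subspace of dimension $dk-e$. By (3.1) it meets the set in the lemma only at $0$. Since that set is a closed cone, its codimension is at least $dk-e$. ∎

This is enough to settle the polynomial case.

**Theorem 4.** *Let $T\in\mathcal L$ be generic, $1\le p<n$ and $k=n-p$.*

(i) *If $2p\le d$, every bordering of width $p$ has $\deg\gamma\ge(d-2p)k$. Equality holds for exactly $N(p,k)$ borderings, counted with multiplicity.*

(ii) *If $2p\ge d$, every nonzero polynomial $q$ of degree at most $dk$ is the determinant $\gamma$ of some bordering of width $p$. If $2p=d$, there are exactly $N(p,k)$ such borderings, counted with multiplicity.*

*In particular, $p_*(T)=\min\{n,\lceil d/2\rceil\}$.*

*Proof.* Let $\mathcal S_e\subset\mathcal G$ be the set on which $\deg\gamma\le e$. Lemmas 1–3 show that, for generic $T$,

$$
\dim\mathcal S_e\le(2p-d)k+e,\qquad -1\le e\le dk, \tag{3.2}
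$$

where a negative bound means that $\mathcal S_e$ is empty.

(i) Put $e=(d-2p)k$. By (3.2), $\mathcal S_{e-1}$ is empty and $\mathcal S_e$ is finite. The latter is defined by the vanishing of the $2pk$ highest coefficients of $\det(WTZ)$. It therefore has $N(p,k)$ points.

(ii) The condition $\det(WTZ)\in\mathbb Cq$ consists of $dk$ linear equations. Its solution set $\mathcal Q\subset\mathcal G$ is nonempty and has dimension at least $(2p-d)k$. By (3.2), $\mathcal S_{-1}$ has smaller dimension. At a point of $\mathcal Q\setminus\mathcal S_{-1}$ we have $\gamma=cq$ with $c\neq0$, and scaling a column of $V$ gives $c=1$.

If $2p=d$, then $\mathcal S_{-1}$ is empty. It is cut out of $\mathcal Q$ by one more linear equation, so $\mathcal Q$ contains no curve. Hence $\mathcal Q$ is finite and has $N(p,k)$ points.

The formula for $p_*$ follows from (i) for $2p<d$ and from (ii) with $q=1$. ∎

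Real, real symmetric and Hermitian coefficient tuples are Zariski dense in one of the two spaces $\mathcal L$. The theorem therefore holds for almost all problems of each of these types, with complex borderings.

For $d=2$ and $p=1$ the proof of (ii) uses only that $\mathcal S_{-1}$ is empty. Since $\gamma=-u^H\operatorname{adj}(T)v$ in this case, genericity can be replaced by an explicit condition.

**Corollary 5.** *Let $T$ be quadratic, $n\ge2$, and suppose that $u^H\operatorname{adj}(T(\lambda))v\not\equiv0$ for all $u,v\ne0$. This holds for generic $T\in\mathcal L$. Then there are $\binom{2n-2}{n-1}$ borderings of width one, counted with multiplicity, whose singularity function after scaling is*

$$\mu(\lambda)=\det T(\lambda).$$

*Moreover, for every polynomial $q$ of degree at most $2n-2$ there are $u,v\in\mathbb C^n$ with $\det(T+vu^H)=\det T+q$.*

*Proof.* Use (1.2), the identity $N(1,n-1)=\binom{2n-2}{n-1}$, and $\det(T+vu^H)=\det T-\gamma$. ∎

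With such a bordering held fixed, the implicit determinant method is Newton's method for $\det T$ in the entire plane. The second assertion is a quadratic counterpart of eigenvalue placement by rank-one perturbations of matrices and pencils [5, 11].

**Remark.** Suppose that we insist on $V=\bar U$, which keeps $C$ symmetric when $T$ is. Then $W=Z^T$, and $\mathcal G$ is replaced by a single Grassmannian of dimension $pk$. The coefficients of $\det(Z^TTZ)$ are quadratic forms on it. The same dimension arguments apply with $p$ in place of $2p$, so the minimal width for generic $T\in\mathcal L$ becomes $\min\{n,d\}$. Thus, for $n\ge2$, a generic symmetric quadratic problem has a global bordering of width one, but no symmetric one.

## 4. An extension to transcendental problems

We now turn to problems in split form,

$$
T(\lambda)=\sum_{j=0}^rf_j(\lambda)A_j, \tag{4.1}
$$

with fixed entire functions $f_j$ and generic $A_j\in\mathbb C^{n\times n}$.

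**Definition 6.** *We say that $f=(f_0,\dots,f_r)$ satisfies Assumption (T) if there are three of the $f_j$ on which no nonzero homogeneous polynomial in three variables vanishes identically.*

The triple $(1,\lambda,e^{-\lambda})$ is an example. Two known theorems will be needed.

* **Borel's theorem** [12, Chap. VII]. Zero-free entire functions, no two of which are proportional, are linearly independent over $\mathbb C$.
* **Charbonnel–Moreau** [3, Theorem 1, for $\mathfrak{gl}_k$]. The pairs of $k\times k$ matrices all of whose linear combinations are nilpotent form a closed cone of dimension $3k(k-1)/2$. Its codimension is thus $k(k+3)/2$.

**Lemma 7.** *Assume (T). The tuples $(K_0,\dots,K_r)$ of $k\times k$ matrices for which $\det\sum_jf_j(\lambda)K_j$ has no zero form a constructible set of codimension at least $\nu:=k(k+3)/2$.*

*Proof.* Let $S\subset\mathbb C^{r+1}$ be the Zariski closure of $\{tf(\lambda):t,\lambda\in\mathbb C\}$. It is an irreducible cone, and $\dim S\ge3$ by (T). Choose $\lambda_0$ such that $s_0=f(\lambda_0)$ is a nonzero smooth point of $S$, and a linear form $\ell$ with $\ell(s_0)=1$. Then $S_1=S\cap\{\ell=1\}$ is smooth at $s_0$ and has dimension at least two there. Fix a two-dimensional subspace $\Xi\subset\ker\ell$ of its tangent space.

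The functions $F(f(\lambda))$, with $F$ a form of degree $k$, make up a finite-dimensional space. By Borel's theorem, only finitely many of them are zero-free, up to scalar factors. Write $K(s)=\sum_js_jK_j$. It suffices to fix one such $F$, with $F(s_0)=1$, and to consider the tuples for which $\det K$ is a nonzero multiple of $F$ on $S$.

For these tuples $K(s_0)$ is nonsingular. Let $L$ be the restriction of $K(s_0)^{-1}K(\cdot)$ to $\ker\ell$. In the coordinates $(K(s_0),L)$, the set in question is $GL_k\times\mathcal Y$, where

$$
\mathcal Y=\{L:\ \det\bigl(I+L(s-s_0)\bigr)=F(s)\ \text{ for all } s\in S_1\}.
$$

This is an algebraic subset of the space of linear maps $L:\ker\ell\to\mathbb C^{k\times k}$, and we have to bound its codimension.

The maps for which $L(\xi)$ is nilpotent for all $\xi\in\Xi$ form a closed cone $\mathcal N$. By [3] it has codimension $\nu$. Choose a subspace $\Lambda$ of dimension $\nu$ with $\Lambda\cap\mathcal N=\{0\}$.

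We claim that each translate of $\Lambda$ meets $\mathcal Y$ in a bounded set. Otherwise there is a sequence $L_i$ in such an intersection with $t_i:=1/\|L_i\|\to0$ and $t_iL_i\to L_\infty\in\Lambda\setminus\{0\}$. Given $\xi\in\Xi$, take a curve $s(t)=s_0+t\xi+O(t^2)$ in $S_1$. Passing to the limit in

$$\det\bigl(I+L_i(s(t_i)-s_0)\bigr)=F(s(t_i))$$

gives $\det(I+L_\infty(\xi))=1$. This holds for all $\xi\in\Xi$, so every $L_\infty(\xi)$ is nilpotent. Thus $L_\infty\in\mathcal N$, a contradiction.

Bounded complex algebraic sets are finite. Hence the projection along $\Lambda$ has finite fibres on $\mathcal Y$, and $\operatorname{codim}\mathcal Y\ge\nu$. ∎

**Theorem 8.** *Assume (T), and let the coefficients in (4.1) be generic. Then*

$$p_*(T)\ge\frac{n+3}5 .$$

*Equivalently, every projected problem $WT(\lambda)Z$ of order $k$, with $(4n-3)/5<k<n$, is singular for some $\lambda\in\mathbb C$.*

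*Proof.* The bound is clear for a bordering of width $n$. For $p<n$, the map $A\mapsto WAZ$ is linear and onto. By Lemmas 1, 2 and 7, a global bordering of width $p$ requires $2pk\ge k(k+3)/2$. Since $k=n-p$, this is $5p\ge n+3$. ∎

## 5. Sharpness of the bound

For three-term problems we will find projections of order about $4n/5$ with constant determinant. Following the dominant morphism argument of Hermann and Martin [7], it is enough to find one point at which a certain derivative is onto. The work lies in constructing that point.

Let $a\ge1$ be odd and $k=2a+1$. Let $x,y,z$ be indeterminates and $w=yz$. For nonzero numbers $b_1,\dots,b_{k-1}$, consider the tridiagonal $k\times k$ matrix $K$ with

$$
K_{ii}=x,\qquad K_{i,i+1}=-y,\qquad K_{i+1,i}=-b_iz .
$$

Its leading and trailing principal minors $P_r$ and $Q_r$ of order $r$ satisfy $P_0=Q_0=1$, $P_1=Q_1=x$ and

$$
P_{r+1}=xP_r-b_rwP_{r-1},\qquad Q_{r+1}=xQ_r-b_{k-r}wQ_{r-1}. \tag{5.1}
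$$

The entries of $G=\operatorname{adj}K$ are, for $i\le j$,

$$
G_{ij}=y^{j-i}P_{i-1}Q_{k-j},\qquad G_{ji}=b_i\cdots b_{j-1}\,z^{j-i}P_{i-1}Q_{k-j}. \tag{5.2}
$$

**Lemma 9.** *The nonzero numbers $b_i$ can be chosen such that*

$$
\det K=x^k\qquad\text{and}\qquad P_r=Q_r\quad(0\le r\le a). \tag{5.3}
$$

*Proof.* Write $a=2h+1$, and put $b_{2i+1}=h-i$ for $0\le i<h$ and $b_{2i}=-i$ for $1\le i\le h$. Up to scaling, these are recurrence coefficients of generalized Hermite polynomials with a singular parameter. We show directly that $P_a=x^a$.

On pairs of binary forms in $s,t$ of degrees $h$ and $h-1$, consider the map

$$(\varphi,\psi)\mapsto\bigl((s+t)\psi,\ (\partial_s-\partial_t)\varphi\bigr).$$

It is nilpotent, because $\partial_s-\partial_t$ commutes with multiplication by $s+t$ and lowers degrees. In the basis $v_{2i}=(s^{h-i}t^i,0)$, $v_{2i+1}=(0,s^{h-1-i}t^i)$ it acts by

$$v_{2i}\mapsto(h-i)v_{2i+1}-iv_{2i-1},\qquad v_{2i+1}\mapsto v_{2i}+v_{2i+2}.$$

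Its matrix is tridiagonal with zero diagonal, and the products of opposite off-diagonal entries are $b_1,\dots,b_{a-1}$. Its characteristic polynomial is therefore $P_a$ at $w=1$. By homogeneity, $P_a=x^a$.

Now set $b_a=1$, $b_{a+1}=-1$, and $b_{k-j}=b_j$ for $1\le j<a$. Then (5.1) gives $P_r=Q_r$ for $r\le a$. Expansion along the middle row yields

$$\det K=xP_a^2-(b_a+b_{a+1})wP_aP_{a-1}=x^k.\qquad∎$$

We keep this choice of the $b_i$. Let $E_e$ be the span of the monomials $x^{e-2j}w^j$, $0\le j\le e/2$, and put $E_{-1}=\{0\}$.

**Lemma 10.** *For $0\le e\le k-1$, the products $P_rQ_s$ with $r+s=e$ and $r\le s$ form a basis of $E_e$.*

*Proof.* Their number is $\dim E_e$, so we only need independence. Set $w=1$ and compute modulo $x^k$. Put $D_r=b_1\cdots b_rQ_{k-1-r}$ for $0\le r\le k-1$. From (5.1) and $Q_k=x^k$ we get

$$D_1\equiv xD_0,\qquad D_{r+1}=xD_r-b_rD_{r-1}.$$

Hence $D_r\equiv Q_{k-1}P_r$. As $D_{k-1}$ is a nonzero constant, $Q_{k-1}$ is invertible modulo $x^k$.

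It follows that $P_rQ_{e-r}$ is congruent to a nonzero multiple of $Q_{k-1}P_rP_{k-1-e+r}$. For $r\le e/2$, the polynomials $P_rP_{k-1-e+r}$ have the distinct degrees $k-1-e+2r<k$. They are therefore independent modulo $x^k$. ∎

Next we attach rows $\rho_i$ and columns $\kappa_i$ to $K$, for $i=0,2,\dots,a+1$. With the unit vectors $e_i\in\mathbb C^k$ and a parameter $\tau\in\mathbb C^3$, put $\rho_0=y\,e_1^T$, $\kappa_0=z\,e_1$, and, for $i\ge2$,

$$
\rho_i=\tau_1x\,e_i^T+\tau_2y\,e_{i+1}^T+\tau_3z\,e_{i-1}^T,\qquad
\kappa_i=\tau_1x\,e_i+\tau_2y\,e_{i-1}+\tau_3z\,e_{i+1}.
$$

There are $(a+3)/2$ of each.

**Lemma 11.** *For generic $\tau$, the entries of all $\rho_iG$ and $G\kappa_i$, together with $x^k$, span the forms of degree $k$ in $x,y,z$.*

*Proof.* Give $x,y,z$ the weights $0,1,-1$. By (5.2), $G_{ij}$ has weight $j-i$. So every entry under consideration is homogeneous for this weight, and we may treat each weight $m$, $|m|\le k$, separately. Spanning the forms of weight $m$ is a Zariski open condition on $\tau$. It thus suffices to find one suitable $\tau$ for each $m$. For $m\ge0$, the space to be spanned is $y^mE_e$ with $e=k-m$.

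*Weight $m=0$.* Take $\tau=(0,1,0)$. For even $i\ge2$, the row $\rho_i$ supplies $yG_{i+1,i}$ and the column $\kappa_i$ supplies $yG_{i,i-1}$. These are nonzero multiples of $wP_rQ_{k-2-r}$ with $r=i-1$ and $r=i-2$. All of $r=0,\dots,a$ occur, so by Lemma 10 they span $wE_{k-2}$. Adding $x^k$ gives $E_k$.

*Weight $m>0$.* We read off the following entries from (5.2).

(a) If $m$ is even, take $\tau=(0,1,0)$. We obtain $y^mP_rQ_s$ with $r+s=e$ from the rows whenever $r$ is even and $r\le a$. We obtain it from the columns whenever $s$ is even and $s\ge a$.

(b) If $m$ is odd, take $\tau=(1,0,0)$. We obtain $xy^mP_rQ_s$ with $r+s=e-1$ from the rows whenever $r$ is odd and $r\le a$. We obtain it from the columns whenever $s$ is odd and $s\ge a$. In addition, $\rho_0$ supplies $y^mQ_e$.

In both cases $r+s$ is odd and at most $k-2$, so exactly one of $r,s$ has the required parity. Consider a product with $r<s$; then $r<a$. If $r$ has the required parity, the product comes from a row. If $s$ has it and $s\ge a$, the product comes from a column. If $s$ has it and $s<a$, then $P_sQ_r$ comes from a row, and $P_sQ_r=P_rQ_s$ by (5.3).

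Lemma 10 now gives all of $y^mE_e$ in case (a), and all of $xy^mE_{e-1}$ in case (b). In case (b) the number $e$ is even, and (5.1) shows that $Q_e$ has a nonzero coefficient at $w^{e/2}$. So $y^mQ_e$ provides the one missing direction.

*Weight $m<0$.* By (5.2), exchanging $y$ and $z$ turns $G_{ij}$ into a nonzero multiple of $G_{ji}$. Exchange also $\tau_2$ and $\tau_3$. When $\tau$ is a unit vector, this interchanges the entries of $\rho_iG$ and $G\kappa_i$ up to nonzero factors. The claim therefore follows from the case $m>0$. ∎

We can now match the lower bound of §4.

**Theorem 12.** *Let $f,g$ be entire, $n\ge5$, and let*

$$T(\lambda)=A_0+f(\lambda)A_1+g(\lambda)A_2$$

*have generic coefficients. Then there is a bordering of width $n+1-4\lfloor n/5\rfloor$ with $\gamma\equiv1$. If $f$ and $g$ are algebraically independent over $\mathbb C$, then*

$$
\frac{n+3}5\ \le\ p_*(T)\ \le\ n+1-4\Bigl\lfloor\frac n5\Bigr\rfloor\ \le\ \frac{n+21}5, \tag{5.4}
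$$

*and $p_*(T)=n/5+1$ if $5$ divides $n$. These conclusions also hold for $T(\lambda)=-\lambda I+A+e^{-\lambda}B$ with generic $A,B$.*

*Proof.* First let $n=5q$, and put $a=2q-1$. Then $k=4q-1$ and $p=n-k=(a+3)/2$. Write $\mathbf A=xA_0+yA_1+zA_2$. Consider the equation

$$
\det\left(\begin{bmatrix}I_k&Y\end{bmatrix}\mathbf A\begin{bmatrix}I_k\\X\end{bmatrix}\right)-c\,x^k=0 \tag{5.5}
$$

between forms of degree $k$. The unknowns are $X\in\mathbb C^{p\times k}$, $Y\in\mathbb C^{k\times p}$ and $c\in\mathbb C$.

Take $\tau$ as in Lemma 11. Collect the $\rho_i$ in a $p\times k$ matrix $\rho$ and the $\kappa_i$ in a $k\times p$ matrix $\kappa$. For

$$\mathbf A^\circ=\begin{bmatrix}K&\kappa\\ \rho&0\end{bmatrix},$$

equation (5.5) has the solution $X=0$, $Y=0$, $c=1$. The derivative of its left-hand side there is

$$
(\delta X,\delta Y,\delta c)\mapsto\operatorname{tr}(G\kappa\,\delta X)+\operatorname{tr}(\rho G\,\delta Y)-\delta c\,x^k,
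$$

which is onto by Lemma 11. By the implicit function theorem, (5.5) has a solution with $c\ne0$ for all $\mathbf A$ in a Euclidean neighbourhood of $\mathbf A^\circ$.

The set of $\mathbf A$ admitting a solution with $c\neq0$ is constructible. Having an interior point, it contains a nonempty Zariski open set. Substituting $(x,y,z)=(1,f(\lambda),g(\lambda))$ gives a projection of order $k$ with constant nonzero determinant. Lemma 1 and a scaling of $V$ turn it into the required bordering.

For arbitrary $n\ge5$, apply this to the leading block of order $5\lfloor n/5\rfloor$ and pad $W$ and $Z$ with zeros. The lower bound in (5.4) is Theorem 8. If $5$ divides $n$, the only integer allowed by (5.4) is $n/5+1$.

Finally, take $f=\lambda$ and $g=e^{-\lambda}$. The assertions are invariant under multiplication of $T$ from the left by a constant nonsingular matrix. A generic $A_1$ may therefore be normalized to $-I$. ∎

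## 6. Examples

**Example 1.** Let $n=2$ and $T=\lambda^2I+\lambda D+A_0$ with $D=\operatorname{diag}(1,2)$. Suppose that both off-diagonal entries of $A_0$ are nonzero. A scalar projection $WTZ$ is constant exactly when $WZ=WDZ=0$. Up to scaling, this leaves $(W,Z)=(e_1^T,e_2)$ and $(e_2^T,e_1)$, and both constants are nonzero. These are the two borderings of Corollary 5. Neither is symmetric, even if $A_0$ is.

**Example 2.** Genericity cannot be replaced by simplicity of the eigenvalues. Let

$$T(\lambda)=(\lambda^2+1)I+\lambda\operatorname{diag}(\beta_1,\dots,\beta_n)$$

with distinct $\beta_i\ne\pm2$. All $2n$ eigenvalues are simple. However, $\det(WTZ)$ is a binary form of degree $k$ in $\lambda^2+1$ and $\lambda$. It is either zero or a product of $k$ factors $\alpha(\lambda^2+1)+\beta\lambda$ with $(\alpha,\beta)\ne(0,0)$, none of which is constant. Hence $p_*(T)=n$. By Theorem 4, almost every perturbation of the coefficients has $p_*=1$.

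**Example 3.** For $a=1$, the matrix $K$ of §5 becomes, at $(x,y,z)=(1,\lambda,e^{-\lambda})$,

$$
\begin{bmatrix}1&-\lambda&0\\-e^{-\lambda}&1&-\lambda\\0&e^{-\lambda}&1\end{bmatrix}.
$$

This delay problem has determinant $1$ and hence no eigenvalue. The underlying nilpotent pencil appears in [3, Remark 3].

## 7. Conclusions

The width needed to keep a bordered matrix nonsingular in the whole plane depends on the kind of nonlinearity. For generic polynomials of fixed degree it stays bounded as $n$ grows, and independent primal and dual borderings need about half the width of symmetric ones. For generic problems with one delay it grows like $n/5$. At $n=1000$, a generic quadratic problem needs one bordering row and column, a generic quartic problem needs two, and a generic delay problem needs exactly $201$.

If $5$ does not divide $n$, the integer bounds in (5.4) differ by at most three, and we have not determined the exact value. The proofs also give no inexpensive way to compute a global bordering and no bound on $\|C(\lambda)^{-1}\|$. For practical computation, the local updating of the borderings in [13] therefore remains the natural choice.
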